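# Undecidability in Leader-Follower dynamics with two leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Leader-Follower model, each follower mixes the average opinion of its neighbors with the opinions of the leaders within its confidence threshold. Sufficient conditions are known for convergence and for domination by leaders. We prove that both properties are undecidable from rational initial opinions. This holds in one fixed system with opinions in $[-1,1]$, two stationary leaders, a common threshold, a constant undirected social graph and constant, follower-dependent degrees. According to whether a counter machine halts, either every follower converges to the positive leader or the opinions oscillate forever.

In a sufficiently high fixed dimension, domination remains undecidable when the social graph is complete and all followers are identical. Two leaders are necessary: with one stationary leader, the opinions always converge and their limit is computable from rational data.

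## 1. Introduction

Zhao, Kou, Peng and Chen [12] added two competing leader groups to the Hegselmann-Krause model [7] and studied their influence by simulation. Li [9] allowed a social graph, opinions in $\mathbb R^d$, time-dependent degrees and any number of leader groups, and asked when the opinions converge and when a few leaders dominate the population. For followers, the conditions in [9] require either that the degrees toward the leaders be summable over time, or that all opinions and targets lie in one confidence ball. They leave open the case of distant leaders with lasting influence.

We work in the following special case of the model in [9].

- Each of the $m$ leader groups is a single leader who starts at its target $g_k\in\mathbb R^d$ and therefore never moves.
- The social graph $G=(F,E)$ on the finite set of followers is constant and undirected, and contains all loops. Every follower is socially connected to every leader.
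- All confidence thresholds equal $1$, in the Euclidean norm.
- The degrees $\beta_i^k\ge0$ are constant, with $\sum_k\beta_i^k<1$.

Write $[m]=\{1,\dots,m\}$. Follower $i$ *sees* the followers and leaders in
$$\mathscr N_i(t)=\{j:(i,j)\in E,\ \|x_i(t)-x_j(t)\|\le1\},\qquad K_i(t)=\{k\in[m]:\|x_i(t)-g_k\|\le1\},$$
and updates by
$$x_i(t+1)=\frac{1-\sum_{k\in K_i(t)}\beta_i^k}{|\mathscr N_i(t)|}\sum_{j\in\mathscr N_i(t)}x_j(t)+\sum_{k\in K_i(t)}\beta_i^kg_k.\tag{1}$$
A social edge is *active* if its ends see each other. *Asymptotic stability* holds if every $x_i(t)$ converges. Leader $k$ *dominates* if $x_i(t)\to g_k$ for all $i\in F$.

Followers in (1) always see each other mutually, and this symmetry usually forces convergence. It does so without leaders [10] and with a single source of truth [2, 8]. It also does so on the complete social graph when any number of closed-minded agents count as ordinary neighbors; in dimension one their opinion graph even becomes constant [4]. The recent nonconvergent Hegselmann-Krause systems [5, 6] break the symmetry through unequal thresholds.

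The closest earlier undecidability result is due to Chazelle [3]. It concerns general influence systems, with directed graphs and freely programmable rules for choosing neighbors. In (1), neither freedom is available.

## 2. Main results

Fix a counter machine $\mathscr M$ for which it is undecidable whether $\mathscr M$ halts on input $n$, that is, when started with $n$ in its first counter and $0$ in the others [11].

Theorem 1 is the main result. Its system satisfies every hypothesis of the stability theorem [9, Theorem 4] except summability. It shows that no algorithmically checkable condition characterizes asymptotic stability or domination, even for scalar opinions.

**Theorem 1.** *Let $d=1$, $m=2$, $g_1=1$ and $g_2=-1$. There are a connected undirected social graph, constant rational degrees, and a computable map from $n\in\mathbb N$ to rational initial opinions in $[-1,1]$, such that in (1):*

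1. *if $\mathscr M$ halts on $n$, then leader $1$ dominates;*
2. *otherwise, the opinion of some follower does not converge.*

*In particular, asymptotic stability and domination are undecidable for this fixed system.*

Theorem 2 shows that, for domination, high dimension can replace both the social structure and the differences between followers.

**Theorem 2.** *There are a dimension $d$, a finite set $F$, rational targets $g_1,g_2\in\mathbb R^d$ and rational $\beta^1,\beta^2>0$ with the following property. In (1) with the complete social graph and $\beta_i^k=\beta^k$ for all $i$, it is undecidable from the rational initial opinions whether leader $1$ dominates.*

Theorem 3 shows that the number of leaders cannot be lowered. Its convergence statement is essentially known [2, 8].

**Theorem 3.** *If $m=1$, then asymptotic stability holds in (1). For rational data the limit is rational, and an algorithm computes it. In particular, domination is decidable.*

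The populations in Theorems 1 and 2 are very large and their parameters are tuned exactly. We make no claim about random data, or about the scalar model with a complete social graph.

## 3. The scalar model with two leaders

In (1), gaining a neighbor does not dilute the weight of a leader. A follower whose neighbors all lie at the edge of its confidence interval can therefore gain another such neighbor almost without moving, while that neighbor does move. We use this one-way effect to build a finite automaton, in the style of clocked transistor logic. Unbounded memory comes from the lengths of time intervals, which we multiply by comparing two exponential decays. Computing with clocks of different rates is an idea from hybrid systems [1].

**Lemma 4.** *Let $(w_{ab})$ be a symmetric nonnegative rational matrix with positive diagonal. The variant of (1) in which node $a$ averages the nodes $b$ that it sees with weights $w_{ab}$ can be realized by (1).*

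*Proof.* Scale the weights to integers and take an even $N>\max w_{ab}$. Replace each node by a class of $N$ followers with its degrees and initial opinion. Join distinct classes $a,b$ by a $w_{ab}$-regular bipartite graph. Inside class $a$, use a $(w_{aa}-1)$-regular graph and the loops. Each class then keeps a common opinion, which follows the weighted rule. ∎

Let $\varepsilon>0$ be a small rational number, chosen last, and put $\eta=\varepsilon^5$. Each node $a$ has a rational *base* $r_a$. We write $x_a=r_a+\eta\delta_a$ and call $\delta_a$ its *signal*. Until $\mathscr M$ halts, the signals will be bounded independently of $\varepsilon$, $t$ and $n$. All terms $O(\varepsilon)$ are uniform under such a bound.

A node with $r_a>0$ has degree zero toward $g_2$, and every other node has degree zero toward $g_1$. Its *degree* means the remaining one. Unspecified loops have weight $\varepsilon^{11}$. Edges whose bases differ by less than $1$ are always active and are called *permanent*. An edge $ab$ with $r_b=r_a+1$ is a *contact*; it is active exactly when $\delta_a\ge\delta_b$.

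**Cells.** Let $r,s>0$ and $r+s<1$. A *cell* $(r,s)$ of level $\ell$ has two nodes, labeled $+$ and $-$, with bases $r,-s$ and degrees $r,s$. Its weights, including loops, are $\varepsilon^\ell\pi_a\pi_b$, where $\pi_+=s/(r+s)$ and $\pi_-=r/(r+s)$. Put $\bar\delta=\pi_+\delta_++\pi_-\delta_-$. If no outside edge is active, both nodes compute the mean $\eta\bar\delta$. Hence, exactly,
$$\begin{gathered}\delta_+(t+1)=(1-r)\bar\delta(t),\qquad\delta_-(t+1)=(1-s)\bar\delta(t),\\ \bar\delta(t+1)=\lambda\bar\delta(t),\qquad\text{where}\quad\frac2{1-\lambda}=\frac1r+\frac1s.\end{gathered}\tag{2}$$

The *ground* is a cell $(1/10,1/10)$ of level $0$, with positive node $P$. Further permanent edges of total weight $O(\varepsilon)$ will end at $P$. We correct the degree of $P$ by $O(\varepsilon)$ so that its next signal vanishes when all signals do. The largest absolute signal $y$ of the ground then satisfies $y(t+1)\le0.9\,y(t)+O(\varepsilon)$. Started at zero, it stays $O(\varepsilon)$.

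**Grounded nodes.** A *grounded node* of level $\ell\ge1$ has a base $r\in[-1/4,0]$ and an offset $c$. It also has gains $G_k\ge0$ toward grounded nodes $k$ of lower level, with $\sum_kG_k\le1/4$. Define $\beta_0$ by
$$r=\sum_kG_kr_k+\frac1{10}\Big(1-\beta_0-\sum_kG_k\Big)-\beta_0.$$
Then $0<\beta_0\le7/22$. Join the node to each $k$ with weight $\varepsilon^\ell G_k$, and to $P$ with weight $\varepsilon^\ell(1-\beta_0-\sum_kG_k)$. Its other permanent edges will have weight $O(\varepsilon^{\ell+1})$.

Choose its degree, a rational number $\beta_0+O(\varepsilon)$, so that its next signal is $c$ when all signals vanish and only permanent edges are counted. When no other edge is active,
$$\delta(t+1)=c+\sum_kG_k\delta_k(t)+O(\varepsilon).\tag{3}$$
A *relay* is a grounded node of level $1$ and base $-1/4$. A *sensor* is a grounded node of level $3$. Neither has gains.

The mean computed by a cell node is near $0$, and that of a relay or sensor is near $1/10$. At such a node of level $\ell$, each active contact of weight $\omega\eta\varepsilon^\ell$ used below therefore shifts the next signal toward the other end by $k\omega+O(\varepsilon)$, for a rational constant $k>0$. A contact of weight $O(\eta\varepsilon^{\ell+1})$ shifts it by $O(\varepsilon)$.

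**Lemma 5.** *Put $\theta=1/20$. Let $c$, $c_e$, $w_e\ge0$ and $W_{ek}\ge0$ be finitely many rational numbers with $\sum_kW_{ek}\le\theta$, where $k$ ranges over relays and sensors. Given a bound on the signals of the relays and sensors, we can add nodes so that a given relay obeys*
$$\begin{aligned}\delta(t+1)&=c+\sum_ew_e\mathbf 1\{\delta(t)\ge\gamma_e(t)\}+O(\varepsilon),\\ \gamma_e(t)&=c_e+\sum_kW_{ek}\delta_k(t-2)+O(\varepsilon).\end{aligned}\tag{4}$$

*Proof.* Give the relay offset $c$, and add two nodes for each $e$. The *buffer* is a grounded node of level $4$, with base $-1/4$, gains $5W_{ek}$ and a large offset $H$. The *gate* has base $3/4$ and degree $\frac45(1+\eta(c_e-H/5))$.

Join the gate to the buffer with weight $\varepsilon^5$, and count this edge as permanent. Join the gate to the relay by a contact, of weight a constant times $\eta\varepsilon=\varepsilon^6$, that shifts the relay by $w_e+O(\varepsilon)$.

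The buffer and the relay have the same base. So, whether or not the contact is active, the gate computes the mean $-1/4+\eta(\delta_{\rm buffer}+O(\varepsilon))$. Its next signal is
$$c_e+(\delta_{\rm buffer}-H)/5+O(\varepsilon).$$
By (3), the signal of the gate is the required $\gamma_e$. For large $H$ it is always smaller than the signal of the buffer, so their edge is indeed always active. ∎

Every comparison in (4) that we use will have a margin independent of $\varepsilon$. Up to a single error $O(\varepsilon)$, the next signal of a relay depends only on these comparisons. By induction on $t$, errors therefore do not accumulate when $\varepsilon$ is small, and we omit them for relays. Buffers and gates are initialized from the intended signals at times $-1$ and $-2$.

For an integer $T$, *round* $q$ is the time interval $[qT,(q+1)T)$.

**Lemma 6.** *Consider a finite automaton whose inputs are sensors. Suppose that each sensor has, up to $O(\varepsilon)$, two values, off and on, the second larger by at most $1$. There is a constant $C_0$ such that, for every large even $T$, a network of relays does the following.*

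*It samples the sensors within $C_0$ steps of the middle of each round, and updates the state within the first $C_0$ steps of the next round. Each state bit $b$ is a relay with signal $b-1/2$. Once per round, the bit is set to $0$ for one step and then takes its new value. At other times it is constant.*

*Proof.* We first build a clock. Let $T=2K$ with $K\ge801$, and put $S=\theta(K-1)$, so that $2/S\le\theta$. Let $f(t)=\operatorname{dist}(t,T\mathbb Z)$. Let $h(t)=S$ if $t\bmod T\in[K]$, and $h(t)=0$ otherwise. Then
$$\begin{aligned}h(t+1)&=S\,\mathbf 1\big\{h(t)\ge\theta\big(f(t)-\tfrac12\big)\big\},\\ f(t+1)&=\sum_{k=1}^K\mathbf 1\big\{f(t)\ge k-\tfrac32+\tfrac2Sh(t+1-K)\big\}.\end{aligned}$$
Indeed, $h$ turns on just after $f=0$ and off just after $f=K$, and $h(t+1-K)=S$ exactly when $f$ is about to decrease. No comparison is a tie.

Take one relay for each time shift of $f$ and of $h$. The shifts absorb the delay in (4), so Lemma 5 realizes these equations. It also realizes them with both sequences multiplied by any rational $A>0$. Any $T$-periodic rational sequence with $0\le R<\theta A/2$ is then carried by a further relay, since
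$$R(t+1)=\sum_{s=0}^{T-1}R(s+1)\,\mathbf 1\big\{R(t)\ge\theta A\big(f(t-s)-\tfrac12\big)\big\}.$$

Next let $b$ be a bit with at most two inputs $b_k$, which are other bits or sensors. After subtracting offsets, each input is $0$ or lies in $[\varsigma,1]$, for a fixed $\varsigma>0$. For any $T$-periodic schedule $R_b(t)\in\{0,1/2,2\}$, Lemma 5 realizes
$$b(t+1)=\mathbf 1\Big\{b(t)\ge R_b(t)+\frac\theta4\Big(\sum_kb_k(t-2)-\frac\varsigma2\Big)\Big\},$$
with $R_b$ read from a relay at gain $\theta/2$. The value $R_b=2$ clears the bit, and $R_b=1/2$ holds it. The value $R_b=0$, used just after clearing, sets it to the NOR of its inputs.

We can thus execute any fixed list of NOR assignments, at four steps each. In the middle of a round, copy the negated sensors into bits. At the start of the next, compute the negated new state in auxiliary bits, and then negate these into the state bits. ∎

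**Lemma 7.** *For each rational $\rho>0$ there is a network, the timer of ratio $\rho$, controlled by one bit and read by one sensor. It has a set of locked states and a constant $C_1$, depending only on $\rho$, such that the following hold for small $\varepsilon$.*

1. *While the control is $0$, a locked timer stays locked, and after one step its sensor is on.*
2. *Suppose that the timer is locked at $t_1$. Let the control be $1$ at $t_1$ and at $t_2\ge t_1+C_1$, never $0$ twice in a row in between, and $0$ afterwards. Then the timer is locked at time $t_3+1$, for some $t_3$ with*
$$|t_3-t_2-\rho(t_2-t_1)|\le C_1.$$
*The sensor is off from $t_1+C_1$ to $t_3$.*
3. *For each integer $N\ge C_1$, we can compute a rational initial state with the following behavior under control $0$. The sensor is off until a time $t_3$ with $|t_3-N|\le C_1$, and the timer is locked at $t_3+1$.*

*Proof.* Write $\rho=\rho_1/\rho_2$ with positive integers $\rho_1,\rho_2$. For a rational $\sigma<1$, put $\lambda=\sigma^{\rho_1+\rho_2}$ and $\lambda'=\sigma^{\rho_1}$. Define rational $s,s'$ by
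$$\frac43+\frac1s=\frac2{1-\lambda},\qquad\frac1{1-s}+\frac1{s'}=\frac2{1-\lambda'}.$$
For $\sigma$ close to $1$ we have $0<s'<s<1/4$. Take two cells of level $2$: a fast cell $(3/4,s)$ and a slow cell $(1-s,s')$. Let $p,j$ be the positive and negative nodes of the fast cell, and $i$ the positive node of the slow cell.

Add contacts from the control to $p$ and from $j$ to $i$, with weights of order $\eta\varepsilon^2$. Add a sensor of base $-s$, with a contact to $i$ of order $\eta\varepsilon^3$.

Let $u,v$ be the values of $-\bar\delta$ in the slow and fast cell, and put $I=-\delta_i$ and $J=-\delta_j$. The contact $ji$ has indicator $e=\mathbf 1\{I\ge J\}$. Let $c$ be the indicator of the control contact. By (2),
$$\begin{aligned}I(t+1)&=s\,u(t)+k_1\zeta e(t),&u(t+1)&=\lambda'u(t)+k_2\zeta e(t),\\ J(t+1)&=(1-s)v(t)-k_3\zeta e(t),\quad&v(t+1)&=\lambda v(t)-k_4\zeta e(t)+\xi c(t).\end{aligned}\tag{5}$$
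Here $k_1,\dots,k_4>0$ depend only on the cells, while $\xi,\zeta>0$ are set by the contact weights. The equations of a cell hold up to $O(\varepsilon)$ if it has an active contact, and **exactly** otherwise. Contacts only pull $i$ to the left, so $u(t+1)\ge\lambda'u(t)$ and $I(t+1)\ge s\,u(t)$ always hold.

We use initial states in the invariant ranges $0\le u,I\le C\zeta$ and $-C\zeta\le v\le C\xi$, where $C$ depends only on the cells. Choose $\xi$ so small that $|\delta_p|<1/4$ whenever $\zeta\le\xi$. Then $c$ equals the control bit. Next choose $\zeta\ll\xi$.

Put $\varsigma=k_1\zeta/4$, and give the sensor the off value $-2\varsigma$ and the on value $-\varsigma$. Its contact is active if $I\ge3\varsigma$ and inactive if $I\le\varsigma/2$. Call the timer *locked* if
$$v\le0,\qquad J\le0,\qquad u\ge k_2\zeta/2,\qquad I\ge3\varsigma.$$
Statement 1 follows from (5).

For statement 2, equation (5) gives $v\ge\lambda\xi-O(\zeta)$ on $[t_1+1,t_2+1]$. Hence $J>I$ on $[t_1+2,t_2+2]$. Let $t_3\le\infty$ be the first later time with $e=1$.

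Until $t_3$, the value $u$ decays at rate $\lambda'$ up to $O(\varepsilon)$. The sensor contact is therefore inactive from a bounded time after $t_1$, and from then on the decay is exact. The decay of $v$ is exact from $t_2+1$ on. So for $t_2+2\le t\le t_3$,
$$\frac{I(t)}{J(t)}\asymp\frac{(\lambda')^{t-t_1}}{\lambda^{t-t_2}}=\lambda^{[\rho(t_2-t_1)-(t-t_2)]/(1+\rho)},$$
with implied constants depending only on $\rho$. This proves the estimate for $t_3$. If $t_2-t_1$ is large, then $v(t_3)$ is much smaller than $\zeta$, and (5) shows that the timer is locked at $t_3+1$.

For statement 3, start with the sensor off, $v=J=\xi$ and $u=I=\xi(\lambda/\lambda')^N$. Then $I/J\asymp(\lambda'/\lambda)^{t-N}$ up to the first time with $e=1$, and the same argument applies. ∎

**Proof of Theorem 1.** *The simulation.* Encode the counter values $n_k$ as $L=\prod_kp_k^{n_k}$, with distinct primes $p_k$ and $p_1=2$. Put $M=\prod_kp_k$. A step of $\mathscr M$ multiplies $L$ by some $\rho\in\{1,p_k,1/p_k\}$, with an integer result. Both $\rho$ and the next instruction are determined by the current instruction and $L\bmod M$. Take one timer for each such $\rho$, and an additional *copying* timer of ratio $1$.

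A finite automaton controls the timers by the following rule. In the round after it switches off the control of one timer, it switches on the control of the next. It keeps this control on as long as the latest sample of the first timer is off.

Realize the automaton by Lemma 6, with $T$ much larger than $C_0$ and all the constants $C_1$. Suppose that a timer of ratio $\rho$ has been on for $L$ rounds and is switched off in round $q$. By Lemma 7, it locks at time $(q+\rho L)T+O(1)$, with an error bounded independently of $T$ and $L$. Its samples in rounds $q,\dots,q+\rho L-1$ are off, and its sample in round $q+\rho L$ is on. Thus the next control is on for exactly $\rho L$ rounds.

The automaton alternates between the copying timer and the others. While it sends a pulse of $L$ rounds to the copying timer, it counts the rounds modulo $M$. It then knows the required ratio $\rho$, and sends the copied pulse to that timer. The resulting pulse of $\rho L$ rounds goes to the copying timer again. Each timer is locked before it is reused.

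To start, set the noncopying timer of ratio $1$ by Lemma 7(3) with $N=2^nT$, and regard it as switched off in round $0$. Lock all other timers. The system now simulates $\mathscr M$ on input $n$. The automaton has a halting bit, which stays $0$ until $\mathscr M$ halts.

*The outcome.* Add a grounded node $Z$ of level $4$, base $0$ and offset $0$, with gain $1/4$ toward the halting bit. Before halting its signal is $-1/8+O(\varepsilon)$, so it sees $g_2$ and (3) applies.

Add also a node $Y$ with initial opinion $1$ and degree $1/5$ toward $g_1$. Its loop and its edge to $Z$ have weight $\varepsilon^{-2}$. It has an edge of weight $\varepsilon^{-1}$ to every node of negative base. The social graph is now connected. Fix $\varepsilon$ and apply Lemma 4. Only the initial opinions depend on $n$.

While $x_Z<0$, node $Y$ sees no other node and stays at $1$. If $\mathscr M$ does not halt, the clock therefore runs forever, and the opinions of its relays do not converge.

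If $\mathscr M$ halts, there is a first time $t$ with $x_Z(t)>0$. Up to $O(\varepsilon)$, we then have $x_Y(t+1)=3/5$ and $x_Z(t+1)=1$, while the other nodes remain at their bases. Every node of negative base now sees $Y$ and has degree at most $7/22+O(\varepsilon)$. Its next opinion is at least
$$\frac{15}{22}\cdot\frac35-\frac7{22}-O(\varepsilon)>0.$$
In the same step $Y$ and $Z$ stay positive, and all remaining nodes stay near their positive bases.

Thus all opinions lie in $(0,1]$ at time $t+2$, and hence at all later times. Every social edge is then active, and every follower sees only leader $1$. The vector $(1-x_i)_{i\in F}$ evolves by a fixed irreducible substochastic matrix with some row sum below $1$, so it tends to zero. ∎

## 4. The model with identical followers

We now place two groups at distance almost exactly $1$. Their small transversal displacements decide who sees whom and carry the computation. Computing at a shrinking scale with negated copies of the agents is an idea from [3]. Here the agents must also generate their own wiring, which the following objects provide.

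A *coupler* consists of a finite set $\Omega$, a rational *gain* $\kappa>0$, and rational unit vectors $p_\omega(t),q_\omega(t)$ for $\omega\in\Omega$, periodic in $t$. Put $S=\operatorname{sgn}\langle p_\omega(t),q_{\omega'}(t)\rangle$ and $Z=1-|S|$. With $\mathbb E$ denoting the average over $\omega'$, we require for all $\omega$ and $t$ that
$$\mathbb Eq=\mathbb E[Zq]=0,\qquad\kappa\mathbb E[Sq]=p_\omega(t+1),\qquad\kappa\mathbb ES=b(t),\qquad\kappa\mathbb EZ=c.$$
We require the same with $p$ and $q$ exchanged. The pair $(b,c)$ is the *type* of the coupler.

Any common nonzero length would serve in place of unit length. Indeed, by the four-square theorem, we can normalize by tensoring with a fixed rational vector.

Consider an $\ell\times\ell$ array of couplers with common gain $\kappa$ and types $(B_{ab}(t),C_{ab})$, where $B(t)$ and $C$ are symmetric. Its *assembly* has index set $[\ell]\times\prod_{a,b}\Omega_{ab}$, whose first coordinate is called the *class*. It has one orthogonal slot for each pair $(a,b)$. A vector $p$ of class $a$ carries the $p$-vectors selected by its index in the slots $(a,\cdot)$. A vector $q$ of class $b$ carries the selected $q$-vectors in the slots $(\cdot,b)$. All other slots are zero.

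**Lemma 8.** *In an assembly, $q$ and $Zq$ have mean zero on each class. Let $z\in\mathbb R^\ell$, and for indices of classes $a,b$ put*
$$\tilde S=S+Z\operatorname{sgn}(z_az_b),\qquad W_{ab}=B_{ab}(t)+C_{ab}\operatorname{sgn}(z_az_b).$$
*Then $\ell\kappa\,\mathbb E[\tilde Sq]=p_\omega(t+1)$, and $\ell\kappa\,\mathbb E[\tilde Sy_b]=(Wy)_a$ for all $y\in\mathbb R^\ell$. The same holds with $p,q$ exchanged.*

*Proof.* Vectors of classes $a$ and $b$ share only the slot $(a,b)$, so $S$ and $Z$ are those of the coupler in that slot. Given $b$, the other slots of $q$ are independent of this one and have mean zero. Apply the coupler identities in slot $(a,b)$ and average over $b$. ∎

Call a type *realizable* if some coupler of integer gain has that type.

**Lemma 9.** *If $b(t)$ takes dyadic rational values and its period is a power of two, then $(b,0)$ and $(b,1)$ are realizable. Finitely many realizable types can be given a common gain.*

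*Proof.* Taking $p_\omega=q_\omega=\omega$ gives three couplers:

| Name | $\Omega$ | Gain | Type |
|---|---|---|---|
| null | $\{\pm1\}$ | $1$ | $(0,0)$ |
| square | $\{\pm e_1,\pm e_2\}$ | $2$ | $(0,1)$ |
| triangle | permutations of $(2,-1,-1)$ | $3/2$ | $(-1/2,0)$ |

Negating $q$ negates $b$. For couplers with $c=0$, the tensor product multiplies both the gains and the sequences $b$. Given $\ell$ couplers of gain $\kappa$, assemble them with coupler number $a+b\bmod\ell$ in position $(a,b)$. The result is a coupler of gain $\ell\kappa$ whose type is the sum of their types.

Adding null couplers thus multiplies an integer gain by any positive integer, which gives common gains. Adding the triangle to its tensor product with the null coupler realizes $(-1/2,0)$ with gain $3$. Hence $\mathscr R=\{b:(b,0)\text{ is realizable}\}$ is a ring containing $1/2$.

We claim that a periodic sequence $\sigma(t)=\pm1$ lies in $\mathscr R$ whenever $\sigma(t)\sigma(t+1)$ does. Take $\ell=4$ and $z=(1,\sigma,-1,-\sigma)$. Let $C$ be the permutation matrix of $(12)(34)$, and put
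$$B(t)=\tfrac12\big(\sigma(t)\sigma(t+1)-1\big)(e_2-e_4)(e_2-e_4)^{\mathsf T}.$$
Then $Wz(t)=z(t+1)$, and all row sums of $W$ equal $\sigma(t)$. Append the coordinate $\tau z_a(t)$ to the assembled vectors of class $a$. For small rational $\tau>0$, the new inner products have sign $\tilde S\ne0$. Lemma 8 now gives a coupler of type $(\sigma,0)$, proving the claim.

By induction, $(-1)^{\binom tj}\in\mathscr R$ for all $j$. By Lucas's theorem, $\binom t{2^i}\bmod2$ is the $i$th binary digit of $t$. So $\mathscr R$ contains the indicator of every residue class modulo a power of two. Adding the square gives $c=1$. ∎

**Lemma 10.** *There are symmetric dyadic matrices $B(t)$, with period a power of two, and a computable map from $n$ to a rational $z(0)$, such that the system*
$$z(t+1)=\big(B(t)+\operatorname{sgn}(z_1(t)z_2(t))\,C\big)z(t),\qquad C=e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T},$$
*has the following property. Call $t$ regular if $|z_1(t)|,|z_2(t)|\in[3/4,5/4]$. If $\mathscr M$ does not halt on $n$, all times are regular. Otherwise there is a first irregular time $t_0$, and $(z_1,z_2)(t_0)=(0,1)$. The vector $z(t)$ is bounded uniformly in $n$ and in $t\le t_0$, where $t_0=\infty$ in the first case.*

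*Proof.* Write $\pi=(z_1,z_2)$, and divide the other coordinates into four equal registers, indexed modulo $4$. At time $t$, register $t$ holds a data vector $y$, while registers $t+1$ and $t+2$ are zero. Let $B(t)$ have only the following blocks and their transposes:

- $M_t$ from register $t$ to register $t+1$;
- $N_t$ from $\pi$ to register $t+1$;
- $L_t$ from register $t$ to $\pi$;
- a symmetric block $H_t$ on $\pi$.

The transposes write only into register $t$, which is ignored and erased at the next step. So the arrangement persists, and one step acts by
$$y\mapsto M_ty+N_t\pi,\qquad\pi\mapsto L_ty+H_t\pi+\operatorname{sgn}(z_1z_2)(z_2,z_1).$$

Keep one coordinate of $y$ equal to $1$. Let $s$ be a dyadic linear form in $y$ with $|s|\in[3/4,5/4]$. Three steps produce
$$\pi:\quad(1,1)\ \mapsto\ (s,1)\ \mapsto\ (1+\operatorname{sgn}s-s,\ |s|)\ \mapsto\ (1,1).$$
For this, take $L_ty=(s-1,0)$, $(1-s,0)$ and $(1,1)$ in turn. Take $H_t=0$ in the first two steps and $H_t\pi=-(z_2,z_1)$ in the third. These times are regular, and the third step can copy $\operatorname{sgn}s$ and $|s|$ into $y$.

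Store a counter value $k$ as $\rho=8^{-k}$, and the current instruction by indicator bits. The zero test is $\operatorname{sgn}(2\rho-1)$. The product of a bit $e$ and a number $r\in[0,1]$ is
$$er=r/2+2\,|2e-1+r/4|-2.$$
A fixed list of these operations computes the next instruction and, for each counter, the bits $e^+,e^-$ that order an increment or a decrement. It also computes the new value $\rho-\frac78e^+\rho+7e^-\rho$. All intermediate values are bounded.

End the list with the three steps above for $s=1-h$, where $h$ is the halting bit. Pad it to a length that is a power of two, using steps that preserve $y$ and $\pi=(1,1)$, and repeat it periodically. ∎

By Lemma 9 we can assemble couplers for these $\ell\times\ell$ matrices $B(t),C$. From now on, $\Omega$ is the index set of this assembly and $\kappa\ge1$ is $\ell$ times the common gain. Put
$$\Delta=\frac1{2|\Omega|},\qquad\mu=\frac1{200\kappa},\qquad\nu=\mu^2.$$

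The leaders lie on the first coordinate axis, at $0$ and $g$. The followers form groups $F_1,\dots,F_4$ with sizes in the ratio $\chi:200:2:9898$, where $0<\chi<1$. Let $\beta^1=(199-\chi)/400$ and $\beta^2=w/(9900+w)$.

In the *standard pattern*, each group sees itself, $F_1$ and $F_2$ see each other and leader $1$, $F_3$ and $F_4$ see each other, and $F_4$ sees leader $2$. In addition, each member of $F_2$ or $F_3$ sees exactly half of the other group. Nothing else is seen. If each group $F_a$ has a common first coordinate $s_a$, then (1) gives the next values $s_a'$ by
$$\begin{aligned}D_1s_1'&=\chi s_1+200s_2,&400s_2'&=\chi s_1+200s_2+s_3,\\10^4s_3'&=100s_2+2s_3+9898s_4,\quad&D_4s_4'&=2s_3+9898s_4+wg,\end{aligned}\tag{6}$$
where $D_1=400(200+\chi)/(201+\chi)\in(398,399)$ and $D_4=9900+w$.

**Lemma 11.** *There are rational $\chi,w,g$ such that (6) has a rational equilibrium $\bar s$ with*
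$$0<\bar s_1<\bar s_2<\tfrac1{198},\quad\bar s_3=\bar s_2+1,\quad\bar s_4=\bar s_3+\tfrac{100}{9898},\quad1-\tfrac{\Delta^2}{10^6}<g-\bar s_4<1,$$
*and its linear part has a rational eigenvector $h$ with eigenvalue $\nu$ and $h_2-h_3=1$.*

*Proof.* With $\bar s_3,\bar s_4$ as stated, the equilibrium equations are solved by
$$\bar s_2=\Big(199-\frac{200\chi}{D_1-\chi}\Big)^{-1},\qquad\bar s_1=\frac{200\bar s_2}{D_1-\chi},\qquad g=\bar s_4+\frac{200}{9898\,w}.$$
The inequalities hold for all $\chi\in(0,1)$ and all $w$ in an open interval just above $200/9898$.

For the eigenvector, first normalize $h_3=-1$. The eigenvalue equations become
$$h_4=\frac2{9898-\nu D_4},\qquad h_2=-\nu\Big(100+\frac{D_4h_4}{100}\Big),\qquad h_1=\frac{1+400\nu h_2}{\nu D_1},$$
together with
$$\frac\chi{D_1}=\phi(w),\qquad\text{where}\quad\phi(w)=\nu\Big(1-\frac{200h_2}{1+400\nu h_2}\Big).$$
The function $\phi$ is a nonconstant Möbius map with rational coefficients. Since $\nu\le1/40000$, we have $-0.003<h_2<0$. So $\phi$ maps our interval onto an open subinterval of $(\nu,2\nu)$.

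The continuous function $\chi/D_1$ runs from $0$ to more than $1/400$ on $[0,1]$. Choose a rational $\chi$ for which it lies in that subinterval, and solve for $w$, which is rational. Finally, divide $h$ by $h_2+1$. ∎

**Proof of Theorem 2.** For $i=(\omega,\pm)$ with $\omega\in\Omega$ of class $a$, define
$$P_i(t)=\pm\big(Kp_\omega(t),z_a(t)\big),\qquad Q_i(t)=\pm\big(Kq_\omega(t),z_a(t)\big),$$
where $K$ is a large integer. Put $\Theta=5\ell K^2+9/2$. If $i,j$ have classes $a,b$ and their signs have product $\sigma$, then
$$\|P_i-2Q_j\|^2-\Theta=-4K^2\sigma\langle p,q\rangle+(z_a-2\sigma z_b)^2-\tfrac92.\tag{7}$$
Call $i,j$ *close* if (7) is negative.

If $\langle p,q\rangle\ne0$, the first term dominates. Otherwise $\{a,b\}=\{1,2\}$. In that case, at a regular time, the square is at most $49/16$ when $\sigma z_az_b>0$ and at least $81/16$ otherwise. At $t_0$, it is $1$ or $4$. So (7) has absolute value at least $1/2$ for all $t\le t_0$.

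At regular times, $i,j$ are close exactly when $\sigma\tilde S=1$. Each index is then close to half of all indices, and Lemma 8 gives
$$\mathbb E_j[\mathbf 1_{\rm close}Q_j(t)]=\frac{P_i(t+1)}{2\kappa},\qquad\mathbb E_i[\mathbf 1_{\rm close}P_i(t)]=\frac{Q_j(t+1)}{2\kappa}.\tag{8}$$

Choose the group sizes so that the indices can be distributed evenly over each of $F_2$ and $F_3$. Fix a small rational $\tau>0$, independent of $n$. Consider the following opinions, which at $t=0$ define our initial state:

- the first coordinate in $F_a$ is $\bar s_a+\frac12\tau^2\Theta\nu^th_a$;
- the remaining coordinates are $\tau\mu^tP_i(t)$ in $F_2$, $2\tau\mu^tQ_j(t)$ in $F_3$, and zero in $F_1\cup F_4$.

We claim that these solve (1) for $t\le t_0$. The squared distance between $i\in F_2$ and $j\in F_3$ is
$$1+\tau^2\nu^t\Big(\|P_i-2Q_j\|^2-\Theta+\tfrac14\tau^2\Theta^2\nu^t\Big).$$
If $\tau\Theta<1$, they therefore see each other exactly when they are close. The other relations of the standard pattern hold strictly at $\bar s$. At regular times, the first coordinates thus evolve as claimed by Lemma 11. The remaining coordinates have mean zero in each group, and evolve as claimed by (8), because
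$$\frac{2\cdot2}{400\cdot2\kappa}=\mu,\qquad\frac{200}{10^4\cdot2\kappa}=2\mu.$$
This proves the claim. If $\mathscr M$ does not halt, the opinions converge to $\bar s$ on the axis, and leader $1$ does not dominate.

Suppose that $\mathscr M$ halts. By convexity, all opinions stay within $O(\tau)$ of the axis. We give first coordinates, up to errors $O(\tau)$. At time $t_0$, each member of $F_2$ or $F_3$ sees a fraction $f\ge1/2$ of the other group. On a set $F_3^*$ containing at least a fraction $\Delta$ of $F_3$, we have $f\ge1/2+\Delta$.

At time $t_0+1$, the groups $F_1,F_4$ have not moved, and $F_2$ lies in $[\bar s_2,0.008]$. A member of $F_3$ lies at
$$\bar s_3-\frac{200f-100}{9900+200f}\in[0.99,\bar s_3].$$
On $F_3^*$ this is at most $\bar s_3-\Delta/51$, so those followers now see all of $F_2$. Consequently, at time $t_0+2$:

- $F_4$ has moved left by at least $2\Delta^2/(51\cdot10^4)>\Delta^2/10^6$, and lies below $g-1$;
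- $F_3$ lies between $0.49$ and $F_4$;
- $F_1\cup F_2$ lies below $0.52$;
- $F_3^*$ lies below $(200\cdot0.008+9900\cdot1.016)/10100<0.997$.

From then on the followers stay in the convex hull of these opinions and $g_1$. This set has diameter less than $1.02$ and is out of range of leader $2$.

The members of $F_4$ share one opinion. A follower who sees leader $1$, or sees $F_4$, gives it weight at least $0.49$. So it still sees it at the next step, since $0.51\cdot1.02<1$. Hence every follower always sees one of the two, and $F_3^*$ always sees both.

Within any three steps, every follower therefore puts a weight bounded away from zero on $g_1$, directly or through $F_4$ and $F_3^*$. Thus $\max_i\|x_i-g_1\|\to0$. Leader $1$ dominates exactly when $\mathscr M$ halts on $n$. ∎

## 5. The model with one leader

**Lemma 12** (Lorenz [10]). *Let $A(t)$ be row-stochastic matrices with positive diagonals and symmetric zero patterns, whose positive entries are bounded below by a positive constant. Then $A(t)\cdots A(0)$ converges.*

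**Proof of Theorem 3.** Translate so that $g_1=0$. Then $x_i(t+1)=(1-b_i(t))\bar x_i(t)$, where $\bar x_i$ is the mean over $\mathscr N_i$ and $b_i(t)\in\{0,\beta_i^1\}$. Following the reflection idea used for truth seekers in [2], add a mirror follower with opinion $-x_i$ for each $i$, and write
$$x_i(t+1)=(1-b_i)\bar x_i+\frac{b_i}2x_i+\frac{b_i}2(-x_i).$$
The doubled system satisfies Lemma 12, so $x(t)$ converges to some $x^*$.

Call the active edges, together with the numbers $b_i$, the *pattern*. Any pattern that occurs infinitely often fixes $x^*$. In a component of such a pattern, take a follower maximizing $\|x_i^*\|$. If this maximum is positive, strict convexity forces $b_i=0$ and $x_j^*=x_i^*$ for all its neighbors, and this propagates through the component.

Thus the component has a common limit, which is $0$ if some $b_i$ in it is positive. Every link that is used infinitely often consequently has length tending to zero, so it is eventually always used. The pattern is therefore eventually constant.

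For rational data, compute the trajectory exactly. At each time $t$, let $A$ be the update matrix of the current pattern, and test whether $A^kx(t)$ has that pattern for all $k\ge1$.

This test is effective. The matrix $A$ is a positive diagonal matrix times a symmetric one, so it is diagonalizable with real algebraic eigenvalues. For even $k$ and for odd $k$ separately, each relevant squared distance minus $1$ is a computable sum $\sum_jc_j\lambda_j^k$, with real algebraic $c_j$ and distinct positive algebraic $\lambda_j$. Such a sum either vanishes identically or has the sign of its leading term from a computable index on.

The test eventually succeeds. The limit is then the projection of $x(t)$ onto $\ker(A-I)$ along $\operatorname{im}(A-I)$, which is rational and computable. ∎
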